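# Particle filters for signals with infinite memory: tight asymptotic variances and a time-uniform central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the bootstrap particle filter when the hidden signal is not Markov and the influence of its past beyond lag $m$ decays like $m^{-s}$. For $s>1/2$, and under a moment condition on the weights, we prove that the asymptotic variances, viewed as functions of the random observations, are tight. Moreover, the $N^{-1/2}$ error bound and the central limit theorem hold uniformly in time. The exponent $1/2$ is sharp: at $s=1/2$ the variances can diverge, and for $s<1/2$ the algorithm can fail to be uniformly consistent. The exponent in the moment condition is sharp as well. For $1/2<s<1$ the randomness of the observations is essential, since the variance can grow like a stretched exponential on exceptional records. Gaussian signals are treated separately. For them we prove tightness in a class that includes long-memory and discrete rough stochastic volatility models.

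**Key words:** particle filter, central limit theorem, asymptotic variance, tightness, chain of infinite order, filter stability, long memory.

## 1 Introduction

A particle filter estimates the conditional law of a hidden signal by a weighted sample of $N$ simulated particles. For a fixed record of $n$ observations, the error on a test function $f$ is asymptotically normal as $N\to\infty$, with a variance $\Gamma_n(f)/N$ that depends on the data (Del Moral and Jacod (2001a), Chopin (2004)). In on-line use, $N$ is fixed and $n$ grows. One therefore needs $\Gamma_n(f)$ to stay under control, and the Gaussian limit to be reached uniformly in $n$.

For Markov signals there is a developed theory. Del Moral and Guionnet (2001) obtain time-uniform bounds under a two-sided mixing condition. Del Moral and Jacod (2001b) regard $\Gamma_n(f)$ as a random variable and prove its tightness in the Kalman model. Favetto (2009), our starting point, proves tightness under two-sided mixing and a logarithmic moment condition on the likelihood. Non-compact models are studied by van Handel (2009), Whiteley (2013), Douc *et al.* (2014) and, recently, Del Moral and Gerber (2026).

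The same algorithm is applied to signals that are not Markov, each particle then carrying a whole path (see *e.g.* Jacob *et al.* (2016)). The path is a Markov chain, but it never erases its past, so Doeblin conditions are of no use. The closest stability result we know is that of Chopin *et al.* (2011). They consider likelihoods whose dependence on lag $m$ decays like $\tau^m$ and whose maximum-to-minimum ratio is at most $c$. If $\tau c^3<1$, they obtain a time-uniform error of order $(\log N)N^{-(1+3\log c/\log\tau)/2}$. Thus, even for exponential memory, a smallness condition is required and the Monte Carlo rate is lost.

Polynomial memory raises a further difficulty. A chain of infinite order with square-summable variations has a unique stationary law (Johansson and Öberg (2003)), and polynomial mixing rates are known in this regime (Gallesco and Takahashi (2020)). But conditioning on the observations can create a phase transition, already for variations of order $1/m$ (Johansson *et al.* (2019)). Good behaviour of the signal therefore does not pass to the filter for every record.

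We show that, for records generated by the model, the threshold is $m^{-1/2}$. Above it, Theorem 1 gives tightness, the rate $N^{-1/2}$ and the central limit theorem, all uniformly in time. It needs neither stationarity nor a smallness condition. Theorem 2 gives tightness for Gaussian autoregressions of infinite order in non-Gaussian noise. To our knowledge, these are the first time-uniform results for particle filters with non-summable memory or with fractional signals.

The main step is a forgetting estimate at rate $j^{-\sigma}$, for every $\sigma<s$, in every $L^p$ norm over the observations. It borrows three ideas:

- truncation of the memory, from Chopin *et al.* (2011);
- comparison of whole blocks through squared variations, from Johansson and Öberg (2003) and Gallesco and Takahashi (2020);
- exchange of two copies of the signal, from Kleptsyna and Veretennikov (2008) and Douc *et al.* (2009), also used by Favetto (2009).

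What is new is a forgetting bound for the truncated filter whose rate per block does not depend on the block length, and a self-improving inequality that removes the truncation.

Section 2 sets up the model. Section 3 proves the forgetting estimate and Theorem 1. Section 4 checks the assumptions and shows their sharpness. Section 5 deals with Gaussian signals. Two auxiliary lemmas are in the Appendix.

## 2 Notations, assumptions and the asymptotic variance

All spaces are standard Borel. The variable $X_0\in\mathcal X_0$ has an arbitrary law $\eta_0$ and is not observed. It may be constant, or it may encode an infinite prehistory. Set $\mathcal X_{0:k}=\mathcal X_0\times\mathcal X^k$.

For $k\ge1$, given the past of both processes, $X_k\in\mathcal X$ is drawn from $Q_k(X_{0:k-1},\cdot)$. Then $Y_k$ is drawn from a positive density $p_k(\cdot\,|X_{0:k})$ with respect to a $\sigma$-finite measure $\kappa$. Both $Q_k$ and $p_k$ may depend on $Y_{1:k-1}$; we omit this from the notation. We also regard $Q_k$ as a kernel from $\mathcal X_{0:k-1}$ to $\mathcal X_{0:k}$.

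Let $\eta_k$ and $\pi_k$ be the laws of the path $X_{0:k}$ given $Y_{1:k-1}$ and given $Y_{1:k}$. Put $g_0=1$ and $g_k(x)\propto p_k(Y_k|x)$, where the factor of proportionality may depend on the observations. The bootstrap filter starts from $\nu_0=\eta_0$. At generation $k$ it draws $N$ independent paths from $\nu_k$, forms their empirical measure $\eta_k^N$, and sets
$$\pi_k^N(dx)\propto g_k(x)\,\eta_k^N(dx),\qquad \nu_{k+1}=\pi_k^NQ_{k+1}.$$

A *test function of range $L$* at time $n$ is a measurable $f:\mathcal X_{0:n}\to[0,1]$ that involves only the last $L$ coordinates of the path. It may also depend on $Y_{1:n}$. Fix $n$ and such an $f$. Set $\beta_n=1$, $\varphi_n=f$, and define backwards
$$G_i=g_i\beta_i,\qquad \beta_{i-1}=Q_iG_i,\qquad \beta_{i-1}\varphi_{i-1}=Q_i(G_i\varphi_i).$$
Thus $\beta_i(x)$ is proportional to the likelihood of $Y_{i+1:n}$ given $X_{0:i}=x$, and $\varphi_i(x)=\mathbf E[f\,|\,X_{0:i}=x,Y_{1:n}]$. For a probability $\nu$ on $\mathcal X_{0:i}$, put
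$$h_i^\nu=\frac{G_i}{\nu(G_i)},\quad \Phi_i(\nu)=\nu(h_i^\nu\varphi_i),\quad \psi_i^\nu=\varphi_i-\Phi_i(\nu),\quad T_i(\nu)=\nu\big((h_i^\nu\psi_i^\nu)^2\big).$$
Note that $\Phi_i(\eta_i)=\pi_nf$ for every $i$. The classical central limit theorem (Del Moral (2004), Chapter 9; Chopin (2004)), applied to the path process, reads as follows.

**Theorem.** *For fixed observations such that $g_1,\dots,g_n$ are bounded, $\sqrt N(\pi_n^Nf-\pi_nf)$ converges in law to $\mathcal N(0,\Gamma_n(f))$, where*
$$\Gamma_n(f)=\sum_{i=0}^nT_i(\eta_i).\tag{1}$$

Prediction is the case where the last observation is uninformative, that is, $g_n=1$. We then write $\Delta_n(f)$ for the variance.

Our first assumption concerns the memory. It is required for all values of the past observations.

**(A)** There are $A,s>0$ such that, with $v_m=A(1+m)^{-s}$, the following holds for all $k\ge1$ and $m\ge0$. If $x,x'\in\mathcal X_{0:k-1}$ agree in their last $m$ coordinates, then
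$$Q_k(x,\cdot)\le e^{v_m}Q_k(x',\cdot),\qquad p_k(y|x,z)\le e^{v_m}p_k(y|x',z)\quad\text{for all }y,z.$$

For a hidden Markov model only $m=0$ matters, and **(A)** is the usual two-sided mixing condition.

Fix reference points in $\mathcal X_0$ and $\mathcal X$, and let $o$ denote a path made of these points. Under **(A)** we normalize $g_k$ by $Q_kg_k(o)=1$, so that
$$e^{-2v_0}\le Q_kg_k\le e^{2v_0}.\tag{2}$$

**(B)** There are $\theta\in(0,1]$ and $\sigma(Y_{1:k})$-measurable variables $w_k\ge\sup_xg_k(x)$ such that $\sup_k\mathbf E\,w_k^\theta<\infty$.

Constants $C,c>0$ may depend on the constants in the assumptions, on $L$, and on the exponents under discussion. They never depend on $n$, $i$, $N$ or $f$. Relative entropy is denoted by $\mathrm{KL}$.

## 3 Tightness and the time-uniform central limit theorem

We begin with a Markov chain. In the application, $Z_b$ will be a long block of the truncated model. The transition densities of such blocks are not uniformly bounded, but their relative entropies are.

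**Proposition 1.** *Let $Z_0,\dots,Z_B$ be random variables, let $V_b$ be a measurable function of $Z_b$, and set $V=V_{0:B}$. Assume that, given $Z_{0:b-1}$, the law of $Z_b$ is $\Lambda_b(Z_{b-1},z)\mu_b(dz)$, where $0<\Lambda_b<\infty$. Both $\Lambda_b$ and the probability $\mu_b$ may depend on $V_{0:b-1}$. Let $c_b$ be the sum of the two relative entropies between this law and $\mu_b$.*

*Assume that, for $1\le b<B$ and every value of $Z_{0:b-1}$, the integral of $c_{b+1}$ in $Z_b$ is at most $a$, both under $\Lambda_b\mu_b$ and under $\mu_b$. Then, for $F=F(Z_B,V)\in[0,1]$,*
$$\mathbf E\big|\mathbf E[F|Z_0,V]-\mathbf E[F|V]\big|\le Ce^{-cB},$$
*where $C$ and $c$ depend only on $a$.*

**Proof.** Let $\bar\mu_b$ be $\mu_b$ conditioned on the value of $V_b$. By Bayes' formula, the law of $Z_{1:B}$ given $(Z_0,V)$ is proportional to $\prod_b\Lambda_b(z_{b-1},z_b)\bar\mu_b(dz_b)$. Let $Z'$ be a copy of $Z$ that is conditionally independent of $Z$ given $V$, and let $F'=F(Z'_B,V)$. The difference to be estimated is $\mathbf E[F-F'|Z_0,V]$.

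Set $q=\lfloor B/3\rfloor$ and $\mathcal I=\{2,5,\dots,3q-1\}$. Condition on $(Z_0,Z_0',V)$ and integrate out the coordinates indexed by $\mathcal I$ in both copies. For $b\in\mathcal I$ this produces the factor
$$M_b(z_{b-1},z_{b+1})=\int\Lambda_b(z_{b-1},z)\Lambda_{b+1}(z,z_{b+1})\,\bar\mu_b(dz).$$
Define
$$\rho_b=1\wedge\frac{M_b(z_{b-1},z'_{b+1})\,M_b(z'_{b-1},z_{b+1})}{M_b(z_{b-1},z_{b+1})\,M_b(z'_{b-1},z'_{b+1})},$$
and use the identity
$$1=\prod_{b\in\mathcal I}(1-\rho_b)+\sum_{b\in\mathcal I}\rho_b\prod_{b'\in\mathcal I,\,b'<b}(1-\rho_{b'}).$$
Multiply the joint density of the two copies by the $b$-th term of the sum. The result is invariant under the exchange of the two copies at all indices larger than $b$, while $F-F'$ changes sign. These terms therefore contribute nothing, and
$$\mathbf E\big|\mathbf E[F|Z_0,V]-\mathbf E[F|V]\big|\le\mathbf E\prod_{b\in\mathcal I}(1-\rho_b).\tag{3}$$

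Consider the bridge density and its entropy,
$$r_b(z)=\frac{\Lambda_b(Z_{b-1},z)\Lambda_{b+1}(z,Z_{b+1})}{M_b(Z_{b-1},Z_{b+1})},\qquad D_b=-\int\log r_b\,d\bar\mu_b\ge0,$$
and define $r_b',D_b'$ from $Z'$ in the same way. The Cauchy–Schwarz and Jensen inequalities give
$$\rho_b\ge\Big(\int\sqrt{r_br_b'}\,d\bar\mu_b\Big)^2\ge e^{-D_b-D_b'}.\tag{4}$$

Now condition on $Z_{0:b-2}$ only. Let $P$ be the law of $(Z_{b-1},Z_b,Z_{b+1})$, and let $P^\circ$ be the law obtained by replacing $\Lambda_b$ and $\Lambda_{b+1}$ with $1$. By the chain rule, both relative entropies between $P$ and $P^\circ$ are at most $2a$. Given $(Z_{b-1},V_b,Z_{b+1})$, the law of $Z_b$ is $\bar\mu_b$ under $P^\circ$ and $r_b\bar\mu_b$ under $P$. Another use of the chain rule gives $E^\circ D_b\le2a$, hence $P^\circ(D_b>t)\le2a/t$. The entropy inequality then yields
$$P(D_b>t)\le\frac{\mathrm{KL}(P\|P^\circ)+\log2}{\log(t/2a)}\le\frac18$$
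for some $t=t(a)$.

The variable $D_b$ is a function of $Z_{0:b+1}$. By the Azuma–Hoeffding inequality, the probability that $D_b>t$ for more than $q/4$ indices of $\mathcal I$ is at most $e^{-q/32}$. The same holds for $D'_b$, because $(Z',V)$ has the law of $(Z,V)$. By (4), the right side of (3) is at most $(1-e^{-2t})^{q/2}+2e^{-q/32}$. $\square$

The next proposition passes from a truncated model to the true one. Two equivalent probabilities $\mu,\mu'$ are called *$d$-close* if
$$\int(d\mu'/d\mu)^\lambda\,d\mu\le e^{\lambda(\lambda-1)d^2}\qquad\text{for all }\lambda\in\mathbb Z.$$
This relation is symmetric. Lemma 1 in the Appendix lists the properties we need.

**Proposition 2.** *Let $U_{0:n}$ have law $\mathbf P$, and let $\mathsf K_k$ be the kernel of $U_k$ given $U_{0:k-1}$. Let $V_k$ be a function of $U_k$, $V=V_{0:n}$, and $F=F(U_{0:n})\in[0,1]$. Put*
$$\Psi_j=\mathbf E[F|U_{0:n-j},V]-\mathbf E[F|V].$$
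*Let $\sigma>1/2$. Assume that for each $1\le j\le n$ there are kernels $\tilde{\mathsf K}_k$, $n-j<k\le n$, such that:*

*(a) for every past, $\tilde{\mathsf K}_k$ and $\mathsf K_k$ are $aj^{-\sigma}$-close;*

*(b) if $\tilde{\mathbf P}$ is the law obtained by substituting these kernels, and $\tilde\Psi_j$ is the analogue of $\Psi_j$ under it, then $\tilde{\mathbf E}|\tilde\Psi_j|\le a_Dj^{-D}$ for every $D>0$.*

*Then $\|\Psi_j\|_p\le Cj^{-\sigma}$ for all $1\le j\le n$ and $1\le p<\infty$, where $C$ depends only on $p,\sigma,a$ and $(a_D)$.*

**Proof.** Fix $j$. For $0\le\ell\le j$, let $\mathbf P^\ell$ use $\tilde{\mathsf K}_k$ for $n-j<k\le n-\ell$ and $\mathsf K_k$ at all other times. Then $\mathbf P^0=\tilde{\mathbf P}$ and $\mathbf P^j=\mathbf P$. Since $j\cdot j^{-2\sigma}\le1$, Lemma 1 shows that the $L^p$ norm under any of these laws is at most a constant times the $L^{2p}$ norm under any other.

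Let $\ell<\ell'$ and $R=d\mathbf P^\ell/d\mathbf P^{\ell'}$. Let $\mathcal B$ be either $\sigma(V)$ or $\sigma(U_{0:n-j},V)$. Both $R$ and $d\mathbf P^{\ell'}/d\mathbf P$ are functions of $U_{0:n-\ell}$. In particular,
$$\mathbf E^{\ell'}[F|U_{0:n-\ell},V]=\mathbf E[F|V]+\Psi_\ell .$$
The first term on the right is $\mathcal B$-measurable, so Bayes' formula gives
$$\mathbf E^\ell[F|\mathcal B]-\mathbf E^{\ell'}[F|\mathcal B]=\frac{\mathrm{Cov}^{\ell'}(R,F\,|\,\mathcal B)}{\mathbf E^{\ell'}[R|\mathcal B]}=\frac{\mathrm{Cov}^{\ell'}(R-1,\Psi_\ell\,|\,\mathcal B)}{\mathbf E^{\ell'}[R|\mathcal B]}.$$
By the Hölder and Jensen inequalities, the $L^{2p}(\mathbf P^{\ell'})$ norm of this difference is at most $2\|R-1\|\,\|\Psi_\ell\|\,\|1/R\|$, with the three norms taken in $L^{6p}(\mathbf P^{\ell'})$. By Lemma 1, its $L^p(\mathbf P)$ norm is therefore at most
$$Cj^{-\sigma}\sqrt{\ell'-\ell}\,\|\Psi_\ell\|_{12p}.$$

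Sum these bounds along the sequence formed by $0$, the powers of two smaller than $j$, and $j$. We have $|\Psi_0|\le1$. Also $\|\tilde\Psi_j\|_p\le Cj^{-\sigma}$, by (b) and $|\tilde\Psi_j|\le1$. We obtain
$$\|\Psi_j\|_p\le Cj^{-\sigma}\Big(1+\sum_{r\ge0,\ 2^r<j}2^{r/2}\|\Psi_{2^r}\|_{12p}\Big).\tag{5}$$

Call $\alpha\ge0$ admissible if $\|\Psi_j\|_p\le C_pj^{-\alpha}$ for all $j$ and $p$, with constants as in the statement. The value $0$ is admissible. If $\alpha\le1/2$ is admissible, the bracket in (5) is $O(j^{1/2-\alpha}(1+\log j))$, so $\alpha+(\sigma-1/2)/2$ is admissible. After finitely many steps we reach an admissible $\alpha>1/2$. The bracket is then bounded, and $\sigma$ is admissible. $\square$

We return to the model of Section 2. For fixed $Y_{1:i}$ and $x\in\mathcal X_{0:i}$, let $\mathbf P_x$ be the law of $(X_k,Y_k)_{i<k\le n}$ given $X_{0:i}=x$.

**Proposition 3.** *Assume **(A)** and let $1/2<\sigma<s$. For all $p<\infty$, all $Y_{1:i}$ and all $x,x',x''\in\mathcal X_{0:i}$,*
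$$\Big\|\frac{\beta_i(x)}{\beta_i(x')}\Big\|_{L^p(\mathbf P_{x''})}\le C,\qquad \|\varphi_i(x)-\varphi_i(x')\|_{L^p(\mathbf P_{x''})}\le C(n-i+1)^{-\sigma}.$$

**Proof.** We may assume $i<n$. At time $i+1+l$, the kernels of $\mathbf P_x$ and $\mathbf P_{x'}$ have a log-ratio bounded by $2v_l$. Since $\sum_lv_l^2<\infty$, Lemma 1 bounds all moments of $d\mathbf P_x/d\mathbf P_{x'}$. It also lets us pass from one of these laws to another by doubling $p$. The first claim follows, because $\beta_i(x)/\beta_i(x')$ is the conditional expectation of this density under $\mathbf P_{x'}$ given the observations.

For the second claim, apply Proposition 2 with horizon $n-i$ and $F=f$. Take $U_0$ uniform on $\{x,x'\}$, $V_0$ constant, $U_k=(X_{i+k},Y_{i+k})$ and $V_k=Y_{i+k}$. Given $j$, let $m=\lceil j^{\sigma/s}\rceil$. Define $\tilde{\mathsf K}_k$ by replacing all but the last $m$ coordinates of the past signal with the reference points. Condition (a) holds because $v_m\le Aj^{-\sigma}$.

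To check (b) we may assume $m\ge L$, since otherwise $j$ is bounded. Cut the last $j$ times into $B=\lfloor j/m\rfloor$ consecutive blocks, each of length at least $m$. Let $Z_b$ collect the $U_k$ in block $b$, and let $Z_0$ collect the earlier ones.

Under $\tilde{\mathbf P}$, the conditional law of $Z_b$ depends only on $Z_{b-1}$ and on the earlier observations. Let $\mu_b$ be this law when the signal before the block is replaced by $o$. The chain rule and Lemma 1 give $c_b\le4\sum_lv_l^2$, whatever the length of the block. Proposition 1 now yields $\tilde{\mathbf E}|\tilde\Psi_j|\le C\exp(-cj^{1-\sigma/s})$, which implies (b).

The conclusion of Proposition 2 for $j=n-i$ is that, with $\zeta=\mathbf E[F|V]$,
$$\mathbf E_x|\varphi_i(x)-\zeta|^p+\mathbf E_{x'}|\varphi_i(x')-\zeta|^p\le C(n-i)^{-\sigma p}\qquad\text{for every }p.$$
It remains to transfer both terms to $\mathbf P_{x''}$. $\square$

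Since these bounds are uniform in the past, they apply to simulated paths. Let $\mathcal G_i$ be generated by $X_{0:i}$, $Y_{1:i}$ and the particles of generations $0,\dots,i$. Write $\|\cdot\|_{p|i}$ for the conditional $L^p$ norm given $Y_{1:i}$. From now on in this section, $j=n-i+1$.

**Proposition 4.** *Under the assumptions of Proposition 3 and **(B)**, let $\nu,\nu'$ be $\mathcal G_i$-measurable probabilities on $\mathcal X_{0:i}$. Then*
$$\|\Phi_i(\nu')-\Phi_i(\nu)\|_{p|i}\le Cj^{-\sigma}.\tag{6}$$
*If $\nu$ is $\eta_i$ or $\nu_i$, then*
$$\|\nu((h_i^\nu)^2)\|_{p|i}\le Cw_i,\qquad\|T_i(\nu)\|_{p|i}\le Cw_ij^{-2\sigma}.\tag{7}$$

**Proof.** It suffices to work conditionally on $\mathcal G_i$. The future then has law $\mathbf P_{X_{0:i}}$. Let $\hat\nu$ be the probability proportional to $g_i\nu$, and let $\bar\beta=\beta_i/\hat\nu(\beta_i)$. Jensen's inequality and the definition of $\psi_i^\nu$ give
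$$\bar\beta(x)\le\int\frac{\beta_i(x)}{\beta_i(x')}\hat\nu(dx'),\qquad\psi_i^\nu(x)=\int\bar\beta(x')\big(\varphi_i(x)-\varphi_i(x')\big)\hat\nu(dx').$$
By Proposition 3 and the Minkowski and Hölder inequalities, $\|\bar\beta(x)\|_p\le C$ and $\|\psi_i^\nu(x)\|_p\le Cj^{-\sigma}$ for every $x$ and $p$.

With the same notation for $\nu'$, we have $\Phi_i(\nu')-\Phi_i(\nu)=\hat\nu'(\bar\beta'\psi_i^\nu)$, which gives (6). If $\nu$ is $\eta_i$ or $\nu_i$, then (2) implies
$$\nu\big((h_i^\nu)^2u\big)\le e^{2v_0}w_i\,\hat\nu(\bar\beta^2u)\qquad\text{for }u\ge0.$$
Taking $u=1$ and $u=(\psi_i^\nu)^2$ gives (7). $\square$

We can now state the main result.

**Theorem 1.** *Assume **(A)** and **(B)** with $s>1/2$ and $2s\theta>1$. Fix $L$, and let the suprema below run over all $n\ge0$ and all test functions $f$ of range $L$.*

*(i) $\sup\mathbf E\,\Gamma_n(f)^\theta<\infty$. In particular, the asymptotic variances are tight.*

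*(ii) $\sup\mathbf E|\pi_n^Nf-\pi_nf|^\theta\le CN^{-\theta/2}$ for all $N\ge1$.*

*(iii) For every bounded continuous $u:\mathbb R\to\mathbb R$,*
$$\lim_{N\to\infty}\ \sup\ \mathbf E\Big|\mathbf E\big[u\big(\sqrt N(\pi_n^Nf-\pi_nf)\big)\,\big|\,Y_{1:n}\big]-\int u\,d\mathcal N(0,\Gamma_n(f))\Big|=0.$$

*The same statements hold for $\eta_n^N$, $\eta_n$ and $\Delta_n(f)$.*

**Proof.** Taking $g_n=1$ preserves the assumptions, so it suffices to treat the filter. Choose $\sigma<s$ with $2\sigma\theta>1$. By (7) and Jensen's inequality,
$$\mathbf E\,T_i(\eta_i)^\theta\le Cj^{-2\sigma\theta}.\tag{8}$$
Since $t\mapsto t^\theta$ is subadditive, (i) follows from (1).

*Step 1: linearization.* We use the telescoping sum of Del Moral and Guionnet (2001). Choose $\lambda\in(1/(2\sigma),\theta)$, and set $J=\lceil N^\lambda\rceil$ and $i_0=\max(0,n-J+1)$. Put $I_i=\Phi_i(\eta_i^N)-\Phi_i(\nu_i)$. Since $\Phi_i(\nu_i)=\Phi_{i-1}(\eta_{i-1}^N)$,
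$$\pi_n^Nf-\pi_nf=\sum_{i=i_0}^nI_i+\big(\Phi_{i_0}(\nu_{i_0})-\Phi_{i_0}(\eta_{i_0})\big).$$
The last term vanishes if $i_0=0$. Otherwise its $L^1$ norm is at most $CJ^{-\sigma}$, by (6).

Write $h=h_i^{\nu_i}$, $M_i=\eta_i^N(h\psi_i^{\nu_i})$ and $H_i=\eta_i^N(h)$, so that $I_i=M_i/H_i$. Let $\mathcal F_i$ be generated by $Y_{1:n}$ and the particles of generations up to $i$. Given $\mathcal F_{i-1}$, the variable $M_i$ is centred with variance $T_i(\nu_i)/N$, and $H_i$ has mean $1$ and variance at most $\nu_i(h^2)/N$. Since $h\ge0$, we have $\nu_i(e^{-th})\le\exp(-t+t^2\nu_i(h^2)/2)$ for $t\ge0$. Chernoff's bound then gives
$$\mathbf P(H_i<1/2\,|\,\mathcal F_{i-1})\le e^{-N/(8\nu_i(h^2))}\le\big(8\nu_i(h^2)/N\big)^2.$$
Moreover,
$$|I_i-M_i|=|I_i|\,|1-H_i|\le2|M_i|\,|1-H_i|+|I_i|\mathbf 1_{\{H_i<1/2\}}.$$
Apply the Cauchy–Schwarz inequality to both terms and use (6) and (7). This gives
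$$\mathbf E\big[|I_i-M_i|\,\big|\,Y_{1:i}\big]\le Cw_ij^{-\sigma}/N.$$
Since $\sigma\theta>1/2$, we have $\sum_{j\le J}j^{-\sigma\theta}\le2\sqrt J$. Therefore
$$\mathbf E\Big|\sqrt N\Big(\pi_n^Nf-\pi_nf-\sum_{i=i_0}^nM_i\Big)\Big|^\theta\le C\big(\sqrt NJ^{-\sigma}\big)^\theta+CN^{-\theta/2}\sqrt J.\tag{9}$$
The right side tends to $0$ by the choice of $\lambda$.

*Step 2: the martingale.* Given $Y_{1:n}$, the $M_i$ are martingale differences. For any set $S$ of indices, orthogonality, subadditivity and Jensen's inequality give
$$\mathbf E\Big|\sqrt N\sum_{i\in S}M_i\Big|^{2\theta}\le\sum_{i\in S}\mathbf E\Big(\mathbf E[T_i(\nu_i)|Y_{1:i}]^\theta\Big)\le C\sum_{i\in S}j^{-2\sigma\theta}.\tag{10}$$
Together with (9), this proves (ii).

*Step 3: the last $K$ conditional variances.* Fix $K$ and $R$; constants in this step may depend on them. Let $\Omega_R$ be the event that $w_k\le R$ for all $k$ with $n-K<k\le n$. We claim that, for $n-K<i\le n$,
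$$\mathbf 1_{\Omega_R}\big(T_i(\nu_i)-T_i(\eta_i)\big)\to0\quad\text{in probability, uniformly in }n\text{ and }f.\tag{11}$$
For $i=0$ the difference is zero, so let $i\ge1$. On $\Omega_R$ we have $G_i\le C$ and $Q_iG_i\ge e^{-2Kv_0}$. For the two measures considered, $T_i(\nu)$ is thus a Lipschitz function of the five numbers $\nu(\chi)$, where
$$\chi\in\{G_i,\ G_i\varphi_i,\ G_i^2,\ G_i^2\varphi_i,\ G_i^2\varphi_i^2\}.$$
It suffices to show that $(\pi_{i-1}^N-\pi_{i-1})(\bar\chi)\to0$ in probability, uniformly, for $\bar\chi=\mathbf 1_{\Omega_R}Q_i\chi$.

By **(A)**, changing a path outside its last $m\ge L$ coordinates multiplies $\bar\chi$ by at most $e^{(4K+1)v_m}$. So $\bar\chi$ is within $Cv_m$ of a function $\bar\chi_m\in[0,C]$ of the last $m$ coordinates.

This function still involves $Y_{i:n}$. Given $\mathcal G_{i-1}$, the law of $Y_{i:n}$ is at most $e^{2Kv_0}$ times its law when the past signal is $o$, and the latter law depends only on $Y_{1:i-1}$. At the cost of this factor, we may replace $Y_{i:n}$ by a function of $Y_{1:i-1}$ and of an independent uniform variable. Given that variable, $\bar\chi_m/C$ is a test function of range $m$ at time $i-1$, to which (ii) applies. Letting $N\to\infty$ and then $m\to\infty$ proves (11).

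*Step 4: conclusion.* On $\Omega_R$, for $i>n-K$ and given $\mathcal F_{i-1}$, $M_i$ is an average of $N$ independent, identically distributed, centred and uniformly bounded variables. Hence, for fixed $t\in\mathbb R$,
$$\mathbf E[e^{\mathrm it\sqrt NM_i}|\mathcal F_{i-1}]=e^{-t^2T_i(\nu_i)/2}+O(N^{-1/2}).$$
Each $T_i(\eta_i)$ is a function of $Y_{1:n}$. Successive conditioning, with sums over $n-K<i\le n$, gives
$$\mathbf E\Big|\mathbf E\big[e^{\mathrm it\sqrt N\sum M_i}\big|Y_{1:n}\big]-e^{-t^2\sum T_i(\eta_i)/2}\Big|\le\sum\mathbf E\Big|\mathbf E[e^{\mathrm it\sqrt NM_i}|\mathcal F_{i-1}]-e^{-t^2T_i(\eta_i)/2}\Big|.$$
The right side tends to $0$ uniformly, by (11) and $\mathbf P(\Omega_R^c)\le CKR^{-\theta}$. Letting $K\to\infty$ and using (8)–(10), we obtain (iii) for $u(x)=e^{\mathrm itx}$.

On any compact interval, a bounded continuous $u$ can be approximated uniformly by trigonometric polynomials bounded by $\|u\|_\infty+1$. By (i) and (ii), the mass outside a large interval is uniformly small in mean. This proves (iii). $\square$

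## 4 Discussion and examples

### 4.1 Checking the assumptions

Let $\mathcal X$ be finite and let the signal be a chain of infinite order, with $X_0$ standing for its prehistory. Suppose that its transition probabilities are bounded below by $\epsilon>0$ and have variations $O(m^{-s})$ with $s>1/2$. For any positive observation density $p(y|x_k)$ we have $g_k\le1/\epsilon$. Theorem 1 applies with $\theta=1$, with no further condition on the observations.

On a general state space, with an observation density $p(y|x_k)$ and under **(A)**, assumption **(B)** holds with $\theta=1$ as soon as $\int\sup_zp(y|z)\kappa(dy)<\infty$. This covers Gaussian observations whose mean, or whose variance, ranges over a compact interval (of positive numbers in the second case).

The hypotheses of Corollary 8 in Chopin *et al.* (2011) imply **(A)** for every $s$, and **(B)** with $\theta=1$. After averaging over the observations, the error is therefore $O(N^{-1/2})$ uniformly in time, whether or not $\tau c^3<1$.

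For Markov signals any $\theta>0$ suffices. This is stronger than the logarithmic moment that Favetto (2009) needs for tightness alone. Example 2 shows that, with polynomial memory, a polynomial moment cannot be avoided.

### 4.2 Sharpness of the exponents

**Example 1 (the variance can diverge at $s=1/2$).** Let $X_0$ be constant, $\mathcal X=\{-1,1\}$, and
$$\mathbf E[X_k|X_{0:k-1}]=c_s\sum_{r\ge0,\ 2^r<k}2^{-rs}X_{k-2^r},\qquad c_s=\frac{1-2^{-s}}2.$$
The transition probabilities lie in $[1/4,3/4]$, and **(A)** holds with exponent $s$. The innovations $e_k=X_k-\mathbf E[X_k|X_{0:k-1}]$ are martingale differences with variance at least $3/4$. Solving the recursion gives $X_n=\sum_{l<n}b_le_{n-l}$, with $b_l\ge0$ and $b_{2^r}\ge c_s2^{-rs}$.

Take uninformative observations and $f=(1+x_n)/2$. If $j=n-i+1\le n/2$, the interval $[j,2j)$ contains a power of two smaller than $n$, so
$$T_i(\eta_i)=\frac14\sum_{n-i\le l<n}b_l^2\,\mathbf Ee_{n-l}^2\ge cj^{-2s}.\tag{12}$$
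For $s=1/2$ this gives $\Gamma_n(f)\ge c\log n$.

**Example 2 (the threshold $\theta=1/(2s)$ cannot be lowered).** Let $s>1/2$. Add to the preceding signal an independent second coordinate $(U_k)$, i.i.d. uniform on $(0,1]$. Observe $Y_k=(W_k,J_k)$, defined as follows. The positive integers $W_k$ are i.i.d., independent of the signal, with $\mathbf P(W_k\ge t)=t^{-1/(2s)}$ for $t=1,2,\dots$. With probability $1/2$, $J_k=\lceil W_kU_k\rceil$; otherwise $J_k$ is uniform on $\{1,\dots,W_k\}$. Then
$$g_k(u)=\tfrac12\big(1+W_k\mathbf 1_{\{J_k=\lceil W_ku\rceil\}}\big)\le W_k,$$
so **(B)** holds for every $\theta<1/(2s)$.

The two coordinates remain independent under $\eta_i$. Each term (12) is therefore multiplied by $\int g_i^2\,du=(W_i+3)/4$, and
$$\Gamma_n(f)\ge c\sum_{j\le n/2}W_{n-j+1}\,j^{-2s}.$$
This sum has the law of a partial sum of $\sum_jW_jj^{-2s}$, which diverges almost surely by the second Borel–Cantelli lemma. Hence $\Gamma_n(f)\to\infty$ in probability.

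**Example 3 (uniform consistency can fail for $s<1/2$).** For every $p>2$, Berger *et al.* (2018, Theorem 1) construct a chain of infinite order on a finite alphabet, with transition probabilities bounded below and variations in $\ell^p$, that has two distinct stationary laws $\mu_1,\mu_2$. Variations are nonincreasing, so **(A)** holds with $s=1/p$.

Let $X_0$ consist of a uniform label $a\in\{1,2\}$ and a prehistory drawn from $\mu_a$. Take uninformative observations and a cylinder indicator $f$ with $\mu_1f\ne\mu_2f$. For large $n$, $\pi_nf=(\mu_1f+\mu_2f)/2$.

The weights are constant, so the resampling indices do not depend on the particles. For fixed $N$, with probability tending to one as $n\to\infty$, all particles descend from one initial particle. Given the genealogy and the label $a$ of that particle, $\pi_n^Nf$ has mean $\mu_af$. Thus, for every $N$,
$$\liminf_{n\to\infty}\mathbf E|\pi_n^Nf-\pi_nf|\ge\tfrac12|\mu_1f-\mu_2f|.$$

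### 4.3 The role of the random observations

**Example 4.** Let $1/2<s<1$ and let $X_0$ be a uniform sign. Given $X_0$, let the $X_k$ be independent signs with means $k^{-s}X_0/2$. Let $Y_k=X_k$ with probability $3/4$, and $Y_k=-X_k$ otherwise. The likelihoods are bounded above and below, and Theorem 1 applies with $\theta=1$.

The posterior log-odds of $X_0$ after $k$ observations are $\ell_k=\sum_{r\le k}y_r\lambda_r$, where
$$\lambda_r=\log\frac{4+r^{-s}}{4-r^{-s}}\in[r^{-s}/2,\,1].$$
For large $n$, take $y_r=1$ for $r<i$ and $y_r=-1$ for $i\le r<n$, with $i<n$ chosen so that $|\ell_{n-1}|\le1$. Then $\ell_{i-1}\ge cn^{1-s}$.

Consider the prediction of $f=(1+x_n)/2$, and let $S=\{x_0=-1\}$. The probability $q$ of $S$ given $y_{1:n-1}$ lies in $[1/4,3/4]$, whereas $\eta_i(S)\le e^{-\ell_{i-1}}$. By the Cauchy–Schwarz inequality,
$$\Delta_n(f)\ge T_i(\eta_i)\ge\frac{\eta_i(h_i^{\eta_i}\psi_i^{\eta_i}\mathbf 1_S)^2}{\eta_i(S)}=\frac{\big(q(1-q)n^{-s}/2\big)^2}{\eta_i(S)}\ge cn^{-2s}e^{cn^{1-s}}.$$
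So Theorem 1 has no counterpart that is uniform over observation records.

## 5 The Gaussian case

Let $X_0$ be constant and, for $k\ge1$,
$$X_k=\sum_{l=1}^{k-1}a_{k,l}X_{k-l}+\gamma_k\xi_k,\qquad Y_k=X_k+\varepsilon_k,\tag{13}$$
where the $\xi_k$ are i.i.d. $\mathcal N(0,1)$ and independent of $(\varepsilon_k)$. Every nondegenerate centred Gaussian sequence has such a representation. Assumption **(A)** fails here, and we replace it by the following.

**(G1)** There are $A\ge1$ and $s>1/2$ such that $A^{-1}\le\gamma_k\le A$ and $\sum_{l>m}a_{k,l}^2\le A(1+m)^{-2s}$ for all $k\ge1$ and $m\ge0$.

**(G2)** The $\varepsilon_k$ are i.i.d. and centred, have a bounded positive density $p_\varepsilon$, and satisfy $\mathbf Ee^{c|\varepsilon_1|}<\infty$ for some $c>0$.

No stability of the autoregression is assumed.

**Theorem 2.** *Under **(G1)**–**(G2)**, for every $L$ and every $\theta\in(0,1)$, the moments $\mathbf E\,\Gamma_n(f)^\theta$ and $\mathbf E\,\Delta_n(f)^\theta$ are bounded uniformly in $n$ and in $f$ of range $L$. In particular, both families of variances are tight.*

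This result concerns the asymptotic variances only; we do not claim a time-uniform bound at finite $N$ for (13).

Write $h_i=h_i^{\eta_i}$ and $\psi_i=\psi_i^{\eta_i}$. We shall prove, for $1/2<\sigma<s$, $p<\infty$ and $2/3\le\vartheta<1$, that
$$\|\psi_i(X_{0:i})\|_p\le C(n-i+1)^{-\sigma},\tag{14}$$
$$\mathbf E\,\eta_i(h_i^3)^{\vartheta/2}\le C.\tag{15}$$
These bounds imply the theorem. Indeed, $h_i\eta_i$ is the law of $X_{0:i}$ given the observations, so
$$T_i(\eta_i)\le\eta_i(h_i^3)^{1/2}\,\mathbf E\big[\psi_i(X_{0:i})^4\,\big|\,Y_{1:n}\big]^{1/2}.$$
Hölder's inequality with $\vartheta>\theta$ then gives (8). That bound is summable for $\theta$ close to $1$, and smaller $\theta$ follow by Jensen's inequality. For prediction, $Y_n$ is omitted from the observations throughout.

### 5.1 Forgetting: proof of (14)

Apply Proposition 2 with $U_k=(\varepsilon_k,Y_k)$, $V_k=Y_k$ and $F=f$. For prediction, take $V_n$ constant. Since $X_k=Y_k-\varepsilon_k$, we have $\Psi_{n-i}=\psi_i(X_{0:i})$. The kernel $\mathsf K_k$ draws $\varepsilon_k$ from $p_\varepsilon$, and then draws $Y_k$ from a Gaussian law with variance $\gamma_k^2$ and mean
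$$\varepsilon_k+\sum_la_{k,l}(Y_{k-l}-\varepsilon_{k-l}).$$

We truncate the memory of the noise and keep that of the observations. Fix $\sigma'\in(\sigma,s)$. Given $j$, put
$$m=\lceil j^{\sigma'/s}\rceil,\qquad\delta_k=\sum_{l>m}a_{k,l}\varepsilon_{k-l}.$$
For $n-j<k\le n$, let $\hat{\mathsf K}_k$ add $\delta_k$ to the above mean, and let $\tilde{\mathsf K}_k$ add $\delta_k\mathbf 1_{\{|\delta_k|\le j^{-\sigma}\}}$. Condition (a) holds for $\tilde{\mathsf K}_k$ by Lemma 1. Under both resulting laws $\hat{\mathbf P}$ and $\tilde{\mathbf P}$, the $\varepsilon_k$ are still i.i.d.

Form blocks as in the proof of Proposition 3, again assuming $m\ge L$. Under $\hat{\mathbf P}$, the law of a block depends only on the previous block and on the earlier observations. Let $\mu_b$ be this law when the noise variables before the block are set to zero. If $t$ is the last time before block $b$, then
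$$c_b=\sum_{k\in\text{block }b}\gamma_k^{-2}\Big(\sum_{k-t\le l\le m}a_{k,l}\varepsilon_{k-l}\Big)^2,$$
with $a_{k,l}=0$ for $l\ge k$. For $b\ge2$ this involves only the noise in block $b-1$, which is i.i.d. under both laws of that block. Its mean is therefore at most $C\sum_{r\ge1}r^{-2s}$. Proposition 1 gives $\hat{\mathbf E}|\hat\Psi_j|\le Ce^{-cj/m}$.

By Lemma 2, $\|\delta_k\|_p\le C_pm^{-s}\le C_pj^{-\sigma'}$. Driving both models with the same $(\varepsilon_k,\xi_k)$, we see that
$$\tau:=\sup_S|\hat{\mathbf P}(S)-\tilde{\mathbf P}(S)|\le C_pj^{1-p(\sigma'-\sigma)}\qquad\text{for every }p.$$

For a $\sigma$-field $\mathcal B$, let $u$ be the sign of $\tilde{\mathbf E}[F|\mathcal B]-\hat{\mathbf E}[F|\mathcal B]$. The variable $u(F-\hat{\mathbf E}[F|\mathcal B])$ lies in $[-1,1]$ and is centred under $\hat{\mathbf P}$. Hence $\tilde{\mathbf E}\big|\tilde{\mathbf E}[F|\mathcal B]-\hat{\mathbf E}[F|\mathcal B]\big|\le2\tau$. It follows that $\tilde{\mathbf E}|\tilde\Psi_j|\le\hat{\mathbf E}|\hat\Psi_j|+5\tau$. This proves condition (b), and therefore (14).

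### 5.2 The weights: proof of (15)

We have $h_i=1$ if $i=0$, and also if $i=n$ in the case of prediction. In the other cases take $g_i(x)=p_\varepsilon(Y_i-x_i)$, and normalize $\beta=\beta_i$ as a probability density in the future observations $y$. Then
$$\eta_i(h_i^3)\le\frac{\|p_\varepsilon\|_\infty^2}{\eta_i(g_i)^2}\,\frac{\pi_i(\beta^3)}{\pi_i(\beta)^3}.\tag{16}$$

Given $Y_{1:i}$, identify a path $x$ with the noise vector $\varepsilon=Y_{1:i}-x_{1:i}\in\mathbb R^i$. Let
$$H=(a_{k,k-u}/\gamma_k)_{i<k\le n,\ 1\le u\le i}.$$
The laws of $X_{i+1:n}$ given two pasts $x,x'$ are images, under one linear map, of standard Gaussian laws whose means differ by $H(\varepsilon'-\varepsilon)$. Data processing gives
$$\int\beta(x)^3\beta(x')^{-2}dy\le\exp\big(3|H(\varepsilon-\varepsilon')|^2\big).\tag{17}$$

Let $(S_\alpha)$ be a deterministic countable partition of $\mathbb R^i$, and let $d_\alpha$ be the diameter of $HS_\alpha$. Let $q_\alpha=\pi_i(S_\alpha)$ and, when $q_\alpha>0$, let $\pi^\alpha$ be $\pi_i$ conditioned on $S_\alpha$. Subadditivity, together with $\pi_i(\beta)\ge q_\alpha\pi^\alpha(\beta)$ and $1-3\vartheta/2\le0$, gives
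$$\begin{aligned}\mathbf E\Big[\Big(\frac{\pi_i(\beta^3)}{\pi_i(\beta)^3}\Big)^{\vartheta/2}\Big|Y_{1:i}\Big]&=\int\pi_i(\beta)^{1-3\vartheta/2}\,\pi_i(\beta^3)^{\vartheta/2}dy\\&\le\sum_\alpha q_\alpha^{1-\vartheta}\int\pi^\alpha(\beta)\Big(\frac{\pi^\alpha(\beta^3)}{\pi^\alpha(\beta)^3}\Big)^{\vartheta/2}dy\\&\le\sum_\alpha q_\alpha^{1-\vartheta}e^{3\vartheta d_\alpha^2/2}.\end{aligned}$$
The last step uses Jensen's inequality for the density $\pi^\alpha(\beta)$, the convexity of $t\mapsto t^{-2}$, and (17).

Next, consider
$$W=Y_i-\sum_la_{i,l}Y_{i-l}=\varepsilon_i-\sum_la_{i,l}\varepsilon_{i-l}+\gamma_i\xi_i.$$
All its moments are bounded uniformly in $i$. Define $r_\alpha(t)\,dt=\mathbf P(W\in dt,\ \varepsilon\in S_\alpha\,|\,Y_{1:i-1})$ and $r=\sum_\alpha r_\alpha$. Then $\eta_i(g_i)=r(W)$ and $q_\alpha=r_\alpha(W)/r(W)$. By Jensen's inequality on each unit interval,
$$\mathbf E\big[\eta_i(g_i)^{-\vartheta}q_\alpha^{1-\vartheta}\big]=\mathbf E\int r_\alpha^{1-\vartheta}dt\le\sum_{z\in\mathbb Z}\mathbf P(\lfloor W\rfloor=z,\ \varepsilon\in S_\alpha)^{1-\vartheta}\le C\,\mathbf P(\varepsilon\in S_\alpha)^{(1-\vartheta)/2}.$$
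In the last step we bounded the probability of an intersection by the geometric mean of the two probabilities. With (16), we obtain
$$\mathbf E\,\eta_i(h_i^3)^{\vartheta/2}\le C\sum_\alpha e^{2d_\alpha^2}\,\mathbf P(\varepsilon\in S_\alpha)^{(1-\vartheta)/2}.\tag{18}$$

It remains to choose the partition. By **(G1)**, the $r$-th row of $H$ has squared norm at most $Cr^{-2s}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $H$. Keeping only the first $M$ rows gives an approximation of rank at most $M$, so $\sum_{l>M}\lambda_l^2\le C(1+M)^{1-2s}$. It follows that $\|H\|_{\rm HS}\le C$ and $\lambda_M\le CM^{-s}$.

Let $\Pi_M$ be the projection on the first $M$ left singular vectors, or the identity if $M$ exceeds the dimension. Let $M^*(\varepsilon)$ be the least $M\ge1$ such that
$$|H\varepsilon|\le M^2\qquad\text{and}\qquad|(I-\Pi_M)H\varepsilon|\le\sqrt M.$$
By Lemma 2, $\mathbf P(M^*\ge M)\le Ce^{-cM^\rho}$, where $\rho=\min(2,s+1/2)>1$.

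Split each set $\{M^*=M\}$ according to the unit grid cube that contains $\Pi_MH\varepsilon$. This gives at most $(2M^2+2)^M$ cells, each with $d_\alpha^2\le5M$. The right side of (18) is then at most
$$C\sum_{M\ge1}(2M^2+2)^Me^{10M}e^{-c'M^\rho}<\infty.$$
This proves (15), and with it Theorem 2. $\square$

### 5.3 Fractional stochastic volatility

Suppose that we observe returns $e^{X_k/2}\zeta_k$, with $\zeta_k$ i.i.d. $\mathcal N(0,1)$ and independent of the signal. Passing to logarithms of squared returns leaves the normalized particle weights unchanged. After centring, the noise $\log\zeta_k^2$ satisfies **(G2)**.

Let $\mathsf B$ be the backward shift and let $(1-\mathsf B)^dX=\gamma\xi$, started from zero, with any $d>0$. Then $|a_{k,l}|\le Cl^{-1-d}$, and **(G1)** holds with $s=d+1/2$. For $1/2<d<1$ this is a discrete counterpart of fractional Brownian motion with Hurst index $d-1/2<1/2$, the rough regime of Gatheral *et al.* (2018).

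For $0<d<1/2$, the stationary solution gives the basic long-memory volatility model of Breidt *et al.* (1998). Its coefficients in (13) are given by Hosking (1981):
$$a_{k,l}=-\binom{k-1}{l}\frac{\Gamma(l-d)\,\Gamma(k-l-d)}{\Gamma(-d)\,\Gamma(k-d)},$$
where $\Gamma$ is Euler's function. Hence $|a_{k,l}|\le Cl^{-1-d}(k/(k-l))^d$. Splitting the sum at $l=k/2$ gives $\sum_{l>m}a_{k,l}^2\le C(1+m)^{-1-2d}$. Also $\gamma^2\le\gamma_k^2\le\mathrm{Var}\,X_1$, so **(G1)** holds again.

Theorem 2 thus applies to both volatility models. It also applies to every autoregression of finite order, stable or not, and in particular to the scalar Kalman model.

## 6 Appendix

### 6.1 Close probabilities

**Lemma 1.** *(i) If $|\log(d\mu'/d\mu)|\le v$, then $\mu$ and $\mu'$ are $v$-close, and both relative entropies between them are at most $v^2/2$. The laws $\mathcal N(a,\gamma^2)$ and $\mathcal N(a',\gamma^2)$ are $|a-a'|/\gamma$-close.*

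*(ii) Let $P,P'$ be laws of a finite sequence whose conditional laws at step $k$ are $d_k$-close for every past. Suppose that $\tau^2:=\sum_kd_k^2\le\tau_0^2$, and let $R=dP'/dP$. Then, with $C=C(p,\tau_0)$ and for every random variable $Z$,*
$$\|R^{\pm1}\|_{L^p(P)}\le C,\qquad\|R-1\|_{L^p(P)}\le C\tau,\qquad\|Z\|_{L^p(P')}\le C\|Z\|_{L^{2p}(P)}.$$

**Proof.** (i) Hoeffding's lemma gives
$$\int(d\mu'/d\mu)^\lambda d\mu\le\exp\big(-\lambda\,\mathrm{KL}(\mu\|\mu')+\lambda^2v^2/2\big).$$
Taking $\lambda=1$ shows that $\mathrm{KL}(\mu\|\mu')\le v^2/2$, and the other entropy is bounded by symmetry. The required moment bound follows for $\lambda\ge2$ and for $\lambda\le-1$, and it is trivial for $\lambda=0,1$. In the Gaussian case the integral equals $\exp(\lambda(\lambda-1)(a-a')^2/2\gamma^2)$.

(ii) Successive conditioning gives $ER^\lambda\le e^{\lambda(\lambda-1)\tau^2}$ for $\lambda\in\mathbb Z$. This is the first bound, and the third follows from the Cauchy–Schwarz inequality. For $\tau>0$ and $\lambda=\lceil1/\tau\rceil$ we get $Ee^{\lambda|\log R|}\le2e^{2(1+\tau_0)^2}$, so $\|\log R\|_{2p}\le C\tau$. The second bound follows from $|R-1|\le(1+R)|\log R|$. $\square$

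### 6.2 A concentration inequality

**Lemma 2.** *Under **(G2)**, for every matrix $R$ acting on $\varepsilon=(\varepsilon_1,\dots,\varepsilon_i)$ and every $p\ge1$,*
$$\big\||R\varepsilon|\big\|_p\le C\big(\|R\|_{\rm HS}+p\|R\|_{\rm op}\big).$$
*Consequently $\mathbf P(|R\varepsilon|>t)\le\exp(-ct/\|R\|_{\rm op})$ for $t\ge C'\|R\|_{\rm HS}$. The constants depend only on the law of $\varepsilon_1$.*

**Proof.** Let $\varepsilon'$ be an independent copy of $\varepsilon$, and let $\zeta$ have i.i.d. standard Laplace coordinates. By **(G2)**, there is $K\ge1$ such that $\mathbf P(|\varepsilon_1-\varepsilon_1'|>t)\le K\,\mathbf P(K|\zeta_1|>t)$ for all $t>0$.

For independent symmetric coefficients, domination of tails up to a factor $K$ implies domination of the $L^p$ norms of vector-valued linear combinations up to the same factor (Ledoux and Talagrand (1991), Lemma 4.6). With Jensen's inequality, this gives
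$$\big\||R\varepsilon|\big\|_p\le\big\||R(\varepsilon-\varepsilon')|\big\|_p\le K^2\big\||R\zeta|\big\|_p.$$

The law of $\zeta$ satisfies a dimension-free Poincaré inequality. Hence every $1$-Lipschitz function $\phi$ satisfies $\|\phi(\zeta)-\mathbf E\phi(\zeta)\|_p\le Cp$ (Ledoux (2001), Section 3.1). The map $z\mapsto|Rz|$ is $\|R\|_{\rm op}$-Lipschitz and $\mathbf E|R\zeta|\le\sqrt2\|R\|_{\rm HS}$, which proves the moment bound. Markov's inequality with $p$ proportional to $t/\|R\|_{\rm op}$ gives the tail bound. $\square$
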